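# Nearly tight distortion bounds for stable sublevel-set signatures of metric trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandaele, Rieck, Saeys and De Bie describe a metric tree by the 0-dimensional sublevel persistence diagram of an intrinsic function, such as the negative eccentricity, and prove that this signature is stable under graph approximation. We determine, up to logarithmic factors, how well signatures of this kind can separate trees. We allow every rule whose function values change by at most $\epsilon$ along $\epsilon$-correspondences. For any $K$ such rules, the largest of the $K$ bottleneck distances underestimates the Gromov–Hausdorff distance between some two trees with at most $n$ leaves by a factor $\Omega(n/\log(nK))$. This remains true if the functions depend on a fixed number of base points and all choices of base points are used. Conversely, a single rule achieves the factor $O(n\log n)$, and $K\ge n$ rules achieve $O(1+n\log\log K/\log K)$. These rules come from a probabilistic argument and are not claimed to be efficiently computable. Thus polynomially many diagrams improve on the best single diagram by at most logarithmic factors, and bounded distortion requires exponentially many.

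*Keywords:* Topological data analysis, Persistent homology, Metric trees, Gromov–Hausdorff distance, Inverse stability

## 1. Introduction

A topological signature should give similar outputs on similar spaces, and dissimilar outputs on dissimilar ones. For metric trees, Vandaele et al. [17] established the first property in considerable generality. Their theorem applies to any graph approximation, and to any Lipschitz function whose values are nearly preserved by the approximation. They apply it to the eccentricity and the normalized centrality, and suggest that other stable functions may allow more patterns to be recognized.

We ask how far this can go. The function is now unrestricted, apart from the hypothesis that makes the stability theorem apply. It may depend on the entire tree, and many functions may be used together. What is the best inverse stability that the resulting diagrams can have?

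We write $D(n,K)$ for the smallest factor by which $K$ such diagrams can bound the Gromov–Hausdorff distance between trees with at most $n$ leaves (Definition 1.2).

### 1.1. Contributions

- We prove that $D(n,K)=\Omega(1+n/\log(nK))$ (Theorem 2.1 and Corollary 2.1). The two trees that witness this bound differ by a single leaf edge.
- The same bound holds for functions with a fixed number of base points. At the cost of a squared logarithm in the number of leaves, the trees can be chosen so that their distance is a fixed fraction of their radius (Theorem 2.1).
- We prove nonconstructively that $D(n,1)=O(n\log n)$, and that $D(n,K)=O(1+n\log\log K/\log K)$ for $K\ge n\ge3$ (Theorem 3.1). In the latter range, the lower bound is tight up to a factor $O(\log\log K)$.
- We deduce a two-sided stability result for graph approximations of trees with at most $n$ leaves (Corollary 3.1).

### 1.2. Background on stable signatures

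A *metric tree* is a finite tree with at least one edge and positive edge lengths, viewed as a path metric space. We write $\mathcal T_n$ for the set of metric trees with at most $n$ leaves, up to isometry. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

An *$\epsilon$-correspondence* between metric spaces $X$ and $Y$ is a set $\mathcal C\subseteq X\times Y$ that projects onto both factors and satisfies $|d(x,x')-d(y,y')|\le\epsilon$ for all $(x,y),(x',y')\in\mathcal C$. As in [17], $d_{\rm GH}(X,Y)$ is the infimum of the $\epsilon$ for which one exists. The *eccentricity* is $\mathcal E_X(x)=\max_{x'}d(x,x')$, and its minimum is the *radius* $\operatorname{rad}(X)$.

For a continuous function $g$ on a metric tree, let $V(g)$ be the persistence module $t\mapsto H_0(\{g\le t\})$ over a fixed field, and let $\operatorname{Dgm}(g)$ be its diagram. Such modules are q-tame, meaning that the maps between distinct parameters have finite rank. For q-tame modules, the bottleneck distance $d_{\rm b}$ between the diagrams equals the interleaving distance between the modules [8]. A diagram may have infinitely many points near the diagonal.

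**Definition 1.1.** A *stable filter with $q\ge0$ base points* assigns to each compact metric space $X$ a function $f_X:X^{q+1}\to\mathbb R$, such that
$$|f_X(x_0,\dots,x_q)-f_Y(y_0,\dots,y_q)|\le\epsilon$$
whenever some $\epsilon$-correspondence contains all pairs $(x_i,y_i)$. Each $b\in X^q$ gives a function $f_X(b,\cdot)$ on $X$. If base points are not mentioned, then $q=0$.

Examples are $-\mathcal E_X$ for $q=0$, and the distance to the base point for $q=1$. Stable filters are invariant under isometries. Moving each argument by at most $r$ changes the value by at most $2r$, as one sees by adding the moved pairs to the diagonal of $X\times X$.

Let $G$ be a positively weighted graph with maximal weight $w$, whose vertex set is in $\epsilon$-correspondence with a metric tree $X$. Theorem 2.2 of [17] concerns a $\lambda$-Lipschitz function on $X$ and a vertex function on $G$ that differ by at most $\epsilon_f$ on corresponding points. It bounds the bottleneck distance between their sublevel diagrams by $\lambda\max\{\epsilon/2,w\}+\lambda\epsilon+\epsilon_f$. For a stable filter, this gives
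$$d_{\rm b}(\operatorname{Dgm}(f_X),\operatorname{Dgm}(f_G))\le4\epsilon+2w.\tag{1}$$
Taking for $G$ ever finer subdivisions of a second tree $Y$, we obtain
$$d_{\rm b}(\operatorname{Dgm}(f_X),\operatorname{Dgm}(f_Y))\le4\,d_{\rm GH}(X,Y).\tag{2}$$
Our subject is the reverse inequality.

**Definition 1.2.** For $n\ge2$ and $K\ge1$, the *optimal distortion* $D(n,K)$ is the infimum of the $D$ for which some stable filters $f^1,\dots,f^K$ satisfy
$$d_{\rm GH}(X,Y)\le D\max_k d_{\rm b}\big(\operatorname{Dgm}(f^k_X),\operatorname{Dgm}(f^k_Y)\big)\quad\text{for all }X,Y\in\mathcal T_n.$$

### 1.3. Related work

*Inverse problems for persistence.* Stable signatures built from intrinsic functions go back to Chazal et al. [7]. Different merge trees can have the same diagram, and the resulting fibers have been studied in detail [2,9,16]. Dey et al. [10] use the diagrams of the distance functions from all base points. Oudot and Solomon [15] showed that this transform is not injective, although it is injective in local and generic senses. Such counterexamples concern a prescribed function, and leave open that a better function would remove the defect. We know of no earlier distortion bound that holds for all stable filters, or of a comparable upper bound for one diagram.

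*Merge trees.* Remark 2.1 of [17] points out that the interleaving distance between merge trees [14] is stronger than the bottleneck distance. Agarwal et al. [1, Th. 4.4] showed that for suitably rooted metric trees it is within a constant factor of $d_{\rm GH}$. Our results show that the price of using a diagram instead is $n^{1+o(1)}$, when the function is chosen optimally.

*Metric embeddings.* Every bounded separable metric space embeds isometrically into the space of diagrams with the bottleneck distance [5]. Our lower bound therefore depends on the diagram arising from a function on the tree itself.

Several of our tools have well-known precedents. Hiding a parity from a class of invariants recalls Cai et al. [6]. Khot and Naor [12] use quotients of cubes and flat tori as obstructions to embeddings. Lemma 2.3 is a continuous relative of the torus estimate of Bollobás et al. [3]. The upper bound uses shifted grids, and distances to random sets in the manner of Bourgain [4] and Matoušek [13].

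## 2. A lower bound for all stable filters

Our trees have a pile of unit edges, called legs, at their center. A leg can be added to the pile by sliding it along any one of $m$ distinguishable branches. Legs can also be removed at cost $O(1/m)$, by shifting a sequence of slowly shrinking two-leaf branches, but only in pairs. The Gromov–Hausdorff distance therefore detects the parity of the pile (Section 2.2).

Since all $m$ sliding motions change the same parity, a stable function is typically almost insensitive to it (Section 2.3). A diagram could still hope to count the legs. However, it forgets which leaves are paired, and so it can absorb a single leg (Section 2.4).

### 2.1. Comparing rooted trees

We root every metric tree at its *center* $o$, the midpoint of a longest path. The *depth* of a point is
$$|x|=d(o,x)=\mathcal E_X(x)-\operatorname{rad}(X),$$
and $X(t)$ is the set of points at depth $t$. The *ancestors* of $x$ are the points on the path from $o$ to $x$, including $x$. The deepest common ancestor of $x$ and $x'$ has depth
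$$(x|x')=\tfrac12\big(|x|+|x'|-d(x,x')\big).$$
The next two lemmas are versions of standard comparisons between correspondences, interleavings and labeled merge trees [1,11].

**Lemma 2.1.** *Let $\mathcal C$ be an $\epsilon$-correspondence between metric trees $X$ and $Y$, and let $\eta=3\epsilon$. Then*
$$|(x|x')-(y|y')|\le\eta\quad\text{for all }(x,y),(x',y')\in\mathcal C.$$
*For $|x|\ge\eta$, let $\alpha(x)$ be the ancestor at depth $|x|-\eta$ of any point corresponding to $x$. Define $\beta$ symmetrically. These maps are well defined and preserve ancestry. If $|x|\ge2\eta$, then $\beta\alpha(x)$ is the ancestor of $x$ at depth $|x|-2\eta$, and likewise for $\alpha\beta$.*

**Proof.** Eccentricities and radii change by at most $\epsilon$. Hence depths change by at most $2\epsilon$, and the products $(x|x')$ by at most $5\epsilon/2$.

If $x'$ is an ancestor of $x$ with $|x'|\ge\eta$, then corresponding points satisfy $(y|y')\ge|x'|-\eta$. They therefore have the same ancestor at depth $|x'|-\eta$. This shows that $\alpha$ is well defined and preserves ancestry. Finally, $\alpha(x)$ is an ancestor of $y$, so $\beta\alpha(x)$ is an ancestor of $\beta(y)$, and hence of $x$. □

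**Lemma 2.2.** *Let $(x_i)$ and $(y_i)$ be finite lists with the same index set, containing all leaves of $X$ and $Y$, respectively. Suppose that $|(x_i|x_j)-(y_i|y_j)|\le\eta$ for all $i,j$. For each $i$, pair an ancestor of $x_i$ with an ancestor of $y_i$ whenever their depths differ by at most $\eta$. The result is a $4\eta$-correspondence.*

**Proof.** Taking $i=j$ shows that every point is paired. If $x$ and $x'$ are ancestors of $x_i$ and $x_j$, then
$$d(x,x')=|x|+|x'|-2\min\{|x|,|x'|,(x_i|x_j)\}.$$
The same formula holds in $Y$, and the two expressions differ by at most $4\eta$. □

### 2.2. Trees with a parity invariant

Fix $m\ge2$. We need $m$ *tags*. These are rooted trees with all vertices at integer depths, each starting with a single edge of length at least 3, no two of which are isometric as rooted trees. We use either of two choices.

- **(a)** Tag $j$ is a segment of length $j+2$.
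- **(b)** Choose distinct nonempty sets $\Sigma_j\subseteq\{2,\dots,\lceil\log_2(m+1)\rceil+1\}$. Tag $j$ starts with an edge of length 3. At its end, for each $k\in\Sigma_j$, attach a unit edge that ends in $k$ further unit edges.

Let $R$ be one more than the largest height of a tag. In case (b), $R=6$ and each tag has $O(\log^2m)$ leaves.

For $i\in\mathbb Z$, *cherry $i$* consists of a stem of length $a_i$, followed by two edges whose tips, called *twins*, have depth $h_i$. Here
$$(a_i,h_i)=\begin{cases}(0,\,1)&i\le0,\\(i/m,\;1+i/m)&0\le i\le m,\\(2-i/m,\;4-2i/m)&m\le i\le2m,\\(0,\,0)&i\ge2m.\end{cases}$$
Both parameters change by at most $2/m$ between consecutive indices. For $i\le0$ the cherry is a pair of unit edges, and for $i\ge2m$ it is a point.

**Definition 2.1.** For $u\in[0,1)^m$ and an integer $p\ge0$, the tree $T(u,p)$ is obtained by joining the following at a common root $o$:

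- two edges of length $R$, called *anchors*;
- the $m$ tags, where tag $j$ carries a *spur*, an extra edge of length $u_j$ attached at depth $1-u_j$;
- the cherries $1,\dots,2m-1$;
- $p$ unit edges, called *legs*.

The anchors ensure that the center is $o$ and the radius is $R$. The tip of a spur always has depth 1. If $u_j=0$, it is a point of the tag and not a leaf.

**Proposition 2.1.** *For all $u$ and $p$, we have $d_{\rm GH}(T(u,p),T(u,p+1))\ge1/300$.*

**Proof.** Write $X=T(u,p)$ and $Y=T(u,p+1)$. Suppose that $\mathcal C$ is a $(1/300)$-correspondence, and apply Lemma 2.1 with $\eta=1/100$.

*Step 1: tags are preserved.* For $t\in\{5/2,7/2,\dots\}$, no vertex has depth within $2\eta$ of $t$. Identify the level sets in this range by ancestry. Then $\alpha$ and $\beta$ induce mutually inverse bijections between $X(t)$ and $Y(t)$, which commute with the ancestor maps between these levels.

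Let $x_j$ be the point of tag $j$ at depth $5/2$. Its descendants at half-integer depths determine the tag. The tags differ from each other and from the anchors, so the bijections fix $x_j$. Thus every point corresponding to $x_j$, in either direction, lies in tag $j$.

*Step 2: matching leaves.* Consider a leaf $z$ of either tree with $0.9\le|z|\le2$. Let $a(z)$ be the depth at which its leaf edge is attached. Define its *partner* $z'$ to be an anchor tip if $z$ ends a leg, the point $x_j$ if $z$ ends spur $j$, and the twin of $z$ otherwise. Then
$$(z|z')=a(z),\qquad|z'|\ge a(z)+0.45.$$
Moreover, $(z|w)\le a(z)$ whenever $w$ is not an ancestor of $z$.

Call such a leaf *active* if $a(z)\le1/3$. An active leaf has depth in $[1,4/3]$, so its leaf edge has length at least $2/3$.

For each active $x\in X$, choose $y$ with $(x,y)\in\mathcal C$, and choose a leaf $z=\sigma(x)$ descending from $y$. If $x^*$ corresponds to $z$, then
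$$(x|x^*)\ge|y|-\eta\ge|x|-2\eta>a(x).$$
So $x^*$ is an ancestor of $x$, and $|x|-\eta\le|y|\le|z|\le|x|+\eta$. In particular $d(y,z)\le2\eta$, which gives
$$|(x|v)-(z|w)|\le3\eta\quad\text{for all }(v,w)\in\mathcal C.\tag{3}$$
Take $v=x'$ in (3). Then $|w|\ge a(x)+0.45-\eta>(z|w)$, so $w$ is not an ancestor of $z$. Hence $a(z)\ge(z|w)\ge a(x)-3\eta$. Taking $w=z'$ instead gives the symmetric inequality, so
$$|a(x)-a(\sigma(x))|\le3\eta.\tag{4}$$

Two active leaves with the same image are within $5\eta$ of each other, so $\sigma$ is injective. Let $P$ be the set of active leaves $x\in X$ with $a(x)\le1/5$. By (4), all leaves in $\sigma(P)$ are active. We claim that
$$\sigma(P)\text{ contains every active }z\in Y\text{ with }a(z)\le1/10.\tag{5}$$
Indeed, the same construction from $Y$ to $X$ gives a leaf $x\in P$ within $2\eta$ of a point corresponding to $z$. Then $d(\sigma(x),z)\le5\eta$, which forces $\sigma(x)=z$.

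*Step 3: counting.* Let $x\in P$ and $z=\sigma(x)$, and suppose that $\max\{a(x),a(z)\}>1/10$. By (4), both numbers exceed $3\eta$.

If $x$ ends spur $j$, apply (3) with $v=x_j$. By Step 1, $z$ has positive product with a point of tag $j$, so $z$ also ends spur $j$. The converse follows by taking $w=x_j$.

If neither leaf ends a spur, then both belong to cherries. Applying (3) to the twin $x'$ shows that $\sigma(x')$ lies in the cherry of $z$. By injectivity, it is the twin of $z$.

Together with (5), this shows that $P$ and $\sigma(P)$ contain the same spur tips, and that the cherry leaves in each set come in pairs of twins. But $P$ contains $p$ leg tips, and $\sigma(P)$ contains $p+1$. Their cardinalities have different parities, contradicting injectivity. □

### 2.3. Hiding the parity from the function values

Let $\Lambda_d$ be the lattice of vectors in $\mathbb Z^d$ with even coordinate sum, and let $e_1,\dots,e_d$ be the standard basis.

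**Lemma 2.3.** *Let $g:\mathbb R^d\to\mathbb R$ be $\Lambda_d$-periodic and 1-Lipschitz for $\|\cdot\|_\infty$. For $\theta$ uniform in $(\mathbb R/2\mathbb Z)^d$ and $t>0$,*
$$\Pr\big(|g(\theta+e_1)-g(\theta)|>2t\big)\le e^{-2td}.$$

**Proof.** The function $h(\theta)=(g(\theta+e_1)-g(\theta))/2$ is 1-Lipschitz, and $h(\theta+e_j)=-h(\theta)$ for every $j$. Put
$$A_0=\{h>t\},\qquad A_j=A_{j-1}+[-t,t]e_j\quad(1\le j\le d).$$
All these open sets lie in $\{h>0\}$.

Consider a circle of length 2 in direction $j$ that meets $A_{j-1}$. Let $\ell$ and $\ell'$ be the lengths of its intersections with $A_{j-1}$ and $A_j$. The sign change of $h$ gives $\ell'\le1$. Since the thickened set is not the whole circle, $\ell'\ge\ell+2t$. Hence $\ell\le(1-2t)\ell'\le e^{-2t}\ell'$.

Integrating over these circles and iterating over $j$ gives $\Pr(A_0)\le e^{-2td}\Pr(A_d)\le e^{-2td}/2$. The set $\{h<-t\}$ is a translate of $A_0$. □

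**Proposition 2.2.** *Let $m\ge2q+2$, and let $f^1,\dots,f^K$ be stable filters with $q$ base points. There are $u$ and $2m<p\le3m$ such that $X=T(u,p)$ and $Y=T(u,p+1)\supset X$ satisfy*
$$|f^k_X(z)-f^k_Y(z)|\le C\,\frac{\log K+(q+1)\log m}{m}\quad\text{for all }k\text{ and all }z\in X^{q+1}.$$

**Proof.** For $\theta\in\mathbb R^m$, let $T(\theta)=T(u(\theta),p(\theta))$, where
$$u_j(\theta)=\theta_j-\lfloor\theta_j\rfloor,\qquad p(\theta)=3m+\sum_j\lfloor\theta_j\rfloor-2\Big\lfloor\frac12\sum_j\theta_j\Big\rfloor.$$
Then $2m+1\le p(\theta)\le3m+1$, and $T$ is $\Lambda_m$-periodic. The tree $T(\theta+e_j)$ does not depend on $j$, and differs from $T(\theta)$ by exactly one leg.

An *address* consists of the name of a tip and a nonnegative multiple of $1/m$ not exceeding its depth. The permitted tips are those of the anchors, tags, spurs, cherries $1,\dots,2m-1$, and the first $q+1$ legs. In each $T(u,p)$ with $p>q$, the address specifies the ancestor of that tip at that depth. A *probe* is a $(q+1)$-tuple of addresses. The number of probes is $N\le m^{C(q+1)}$.

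Fix a probe and a filter, and let $F(\theta)$ be the value of the filter at this probe in $T(\theta)$. By Lemma 2.2, $F$ is continuous on each set where all the floors above are constant, so it is measurable. Let $I$ be the set of $j$ for which spur $j$ is not named in the probe. Then $|I|\ge m-q-1\ge m/2$.

Suppose that $\theta$ and $\theta'$ differ only in coordinates from $I$, and put $\rho=\|\theta-\theta'\|_\infty$. We claim that
$$|F(\theta)-F(\theta')|\le16\rho+\gamma,\qquad\text{where }\gamma=8(q+2)/m.\tag{6}$$
First assume $\rho\le1$. We pass from $T(\theta)$ to $T(\theta')$ in two moves.

*Moving the spurs.* Compare $T(\theta)$ with $T(u(\theta'),p')$, where
$$p'=p(\theta)+\sum_j(\lfloor\theta'_j\rfloor-\lfloor\theta_j\rfloor)\ge m+1.$$
If $\lfloor\theta'_j\rfloor=\lfloor\theta_j\rfloor$, pair the two tips of spur $j$. If $\lfloor\theta'_j\rfloor=\lfloor\theta_j\rfloor+1$, then the old spur is attached within $\rho$ of $o$, and the new spur has length at most $\rho$. In that case, pair the old tip with the tip of a new leg, and the new tip with the point at depth 1 on the old tag $j$. If the floor decreases, do the reverse. This uses at most $m$ old legs, so we can avoid the first $q+1$.

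Pair the remaining legs in order, and all other tips by name. Products change by at most $\rho$. Lemma 2.2 gives a $4\rho$-correspondence that matches the probe with itself.

*Moving the cherries.* We have $|p'-p(\theta')|=2\ell$ for an integer $\ell\le m\rho/2+1$. In the tree with more legs, regard the surplus legs as cherries $1-\ell,\dots,0$. In the other tree, add the trivial cherries $2m,\dots,2m+\ell-1$.

Pair each cherry named in the probe with itself, and pair the other cherries in increasing order. Indices change by at most $\ell+q+1$. With all other tips fixed, Lemma 2.2 gives a correspondence that matches the probe with itself and has distortion at most
$$8(\ell+q+1)/m\le4\rho+\gamma.$$

The two moves show that $|F(\theta)-F(\theta')|\le8\rho+\gamma$ for $\rho\le1$. For larger $\rho$, divide the segment into $\lceil\rho\rceil$ equal parts and use $\gamma\le8$. This proves (6).

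Now fix the coordinates outside $I$, and define on $\mathbb R^I$
$$\widetilde F(\theta)=\inf_{\theta'\in\mathbb R^I}\big(F(\theta')+16\|\theta-\theta'\|_\infty\big).$$
This function is 16-Lipschitz and $\Lambda_{|I|}$-periodic, and (6) gives $F-\gamma\le\widetilde F\le F$. Apply Lemma 2.3 to $\widetilde F/16$, and recall that $F(\theta+e_j)=F(\theta+e_1)$ for every $j$. Averaging over the coordinates outside $I$, we get
$$\Pr\big(|F(\theta+e_1)-F(\theta)|>32t+\gamma\big)\le e^{-tm}.$$
Take $t=\log(2KN)/m$. By the union bound, some $\theta$ avoids this event for all probes and all filters. Let $X$ be the smaller and $Y$ the larger of $T(\theta)$ and $T(\theta+e_1)$.

Finally, consider any $z\in X^{q+1}$. Permuting the legs of $X$ is an isometry of both trees, so we may assume that $z$ uses no legs beyond the first $q+1$. It is then coordinatewise within $1/m$ of a probe. Hence $|f^k_X(z)-f^k_Y(z)|\le32t+\gamma+4/m$, as required. □

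### 2.4. Hiding the extra leaf from the diagrams

Agreement of the function values does not yet imply agreement of the diagrams, because the extra leg may contribute long bars. We now show that the cherries absorb these bars.

**Proposition 2.3.** *Let $X=T(u,p)$ and $Y=T(u,p+1)$ with $p\ge q+2$. Let $f$ be a stable filter with $q$ base points such that $|f_X-f_Y|\le\xi$ on $X^{q+1}$. Then, for every $b\in X^q$,*
$$d_{\rm b}\big(\operatorname{Dgm}(f_X(b,\cdot)),\operatorname{Dgm}(f_Y(b,\cdot))\big)\le\xi+8(q+1)/m.$$

**Proof.** For a continuous function $v:[0,1]\to\mathbb R$, let $B(v)$ be the module
$$t\mapsto H_0\big(\{v\le t\},\ \{v\le t\}\cap\{0\}\big).$$
Inclusions of pairs show that $B(v)$ and $B(v')$ are $\|v-v'\|_\infty$-interleaved. If $v$ is constant, then $B(v)=0$.

We use the following splitting. Let $g$ be a continuous function on a tree $Z$. Form $Z'$ by duplicating a leaf edge at its point of attachment, and extend $g$ to $g'$ by copying its values. Let $v$ be the function on the new edge, parameterized linearly from that point. Then
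$$V(g')\cong V(g)\oplus B(v).\tag{7}$$
Indeed, folding the copy onto the original retracts each sublevel set $Z'_t$ onto $Z_t$, compatibly with the inclusions. So $H_0(Z'_t)\cong H_0(Z_t)\oplus H_0(Z'_t,Z_t)$, naturally in $t$. The last summand is freely generated by the components of $\{v\le t\}$ that do not contain 0, and is therefore $B(v)$.

Put $g=f_X(b,\cdot)$. Call a leg or cherry *free* if it contains no base point other than possibly $o$. By isometry invariance, $g$ takes the same values on all free legs, and on the two leaf edges of any free cherry.

Extend $g$ to $\widetilde g$ on $Y$ by copying a free leg onto the extra leg. Exchanging these two legs is an isometry of $Y$ that fixes $b$. Hence $\|\widetilde g-f_Y(b,\cdot)\|_\infty\le\xi$.

Regard two free legs of $X$ as cherry 0, and $o$ as cherry $2m$. List these two and the other free cherries as
$$0=i_0<i_1<\dots<i_r<i_{r+1}=2m.$$
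Consecutive indices differ by at most $q+1$. Let $v_\nu:[0,1]\to\mathbb R$ be the restriction of $g$ to a leaf edge of cherry $i_\nu$, parameterized as above. In particular, $v_{r+1}$ is constant.

Apply Lemma 2.2 from $X$ to itself with $\eta=2(q+1)/m$, exchanging the tips of cherries $i_\nu$ and $i_{\nu+1}$ and fixing all other tips. The resulting correspondence pairs each base point with itself. It also pairs points with the same parameter on the two leaf edges. Therefore
$$\|v_\nu-v_{\nu+1}\|_\infty\le8(q+1)/m.$$

Let $g^\circ$ be the restriction of $g$ obtained by deleting one leaf edge from each of the cherries $i_1,\dots,i_r$. By (7), and since $B(v_{r+1})=0$,
$$V(\widetilde g)\cong V(g^\circ)\oplus\bigoplus_{\nu=0}^{r}B(v_\nu),\qquad V(g)\cong V(g^\circ)\oplus\bigoplus_{\nu=0}^{r}B(v_{\nu+1}).$$
These modules are $8(q+1)/m$-interleaved, summand by summand. Replacing $\widetilde g$ by $f_Y(b,\cdot)$ costs at most $\xi$. □

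We can now state the lower bound.

**Theorem 2.1.** *Let $q\ge0$ and $m\ge2q+2$ be integers, and let $f^1,\dots,f^K$ be stable filters with $q$ base points. There are metric trees $X\subset Y$, differing by one leaf edge of length 1, such that $d_{\rm GH}(X,Y)\ge1/300$ and*
$$d_{\rm b}\big(\operatorname{Dgm}(f^k_X(b,\cdot)),\operatorname{Dgm}(f^k_Y(b,\cdot))\big)\le C\,\frac{\log K+(q+1)\log m}{m}$$
*for all $k$ and all $b\in X^q$. For each $k$, the same bound holds for the Hausdorff distance between the two sets of diagrams obtained from all choices of base points. The trees can be chosen either*

*(a) with at most $10m$ leaves, or*

*(b) with radius 6 and at most $Cm\log^2m$ leaves.*

**Proof.** Combine Propositions 2.1–2.3, using the corresponding choice of tags. In case (a), the number of leaves of $Y$ is at most
$$2+2m+(4m-2)+(3m+1)\le10m.$$
In case (b), the tags contribute $O(m\log^2m)$ leaves. For the Hausdorff distance, note that a permutation of the legs of $Y$ carries any tuple in $Y^q$ into $X^q$, without changing its diagrams. □

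**Remark 2.1.** The proof evaluates the filters only on the trees $T(u,p)$, which all have the same radius. If a rule changes by at most $\lambda\epsilon$ along $\epsilon$-correspondences between these trees, the conclusion holds with an extra factor $\lambda$. This covers normalized rules, such as the normalized centrality of [17]. Since a filter may be constant on each space, it also covers signatures supplemented by Lipschitz numerical invariants, each counted as one of the $K$ filters.

**Corollary 2.1.** *For all $n\ge2$ and $K\ge1$,*
$$D(n,K)\ge c\Big(1+\frac{n}{\log(nK)}\Big).$$

**Proof.** By (2), $D(n,K)\ge1/4$, which suffices for $n<20$. For $n\ge20$, combine this with Theorem 2.1(a) for $q=0$ and $m=\lfloor n/10\rfloor$. □

## 3. Filters of nearly optimal distortion

We first find a small family of distance functions on $\mathcal T_n$ that separates trees at a given scale. We then record each of these numbers as a notch in a function of the depth.

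### 3.1. Separating trees at one scale

Fix integers $n\ge2$ and $S\ge1$, and put
$$s=\lfloor4n/S\rfloor,\qquad M=2^s(2s)!.$$

**Lemma 3.1.** *Let $\delta>0$ and $\rho=\delta/(12S)$. There are $S$ partitions of $\mathcal T_n$ into classes of diameter at most $8\delta$ with the following property. For each $X\in\mathcal T_n$, in at least half of the partitions, the open ball of radius $\rho$ about $X$ meets at most $M$ classes.*

**Proof.** Let $\eta=3\rho=\delta/(4S)$. Fix $i\in\{0,\dots,S-1\}$, and put $t_k=k\delta+(4i+1)\eta$ for $k\ge0$. Let $Q_k(X)$ be the set of points of $X(t_k)$ that have a descendant at depth $t_k+2\eta$. Ancestry gives a sequence of maps
$$Q_0(X)\leftarrow Q_1(X)\leftarrow\cdots.$$
Two trees are in the same class of partition $i$ if these sequences are isomorphic.

*Diameter.* Every point of $X$ is within $\delta+2\eta\le3\delta/2$ of $\{o\}\cup\bigcup_kQ_k(X)$. An isomorphism of sequences preserves depths on this set. It changes products by at most $\delta$, and hence distances by at most $2\delta$. Extending it to all points gives an $8\delta$-correspondence.

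*Good partitions.* Give weight 1 to each leaf of $X$, and weight $d-1$ to each vertex with $d\ge2$ children. The total weight is less than $2n$. Call the intervals $[t_k-\eta,t_k+3\eta)$ the *windows* of partition $i$. All windows of all partitions are disjoint. Hence, for at least half of the partitions, the vertices with depths in the windows have total weight at most $s$. Fix such a partition.

*Nearby classes.* Suppose $d_{\rm GH}(X,Y)<\rho$, and take $\alpha,\beta$ from Lemma 2.1 for a $\rho$-correspondence. Put
$$U_k=\beta(Y(t_k+2\eta))\subseteq X(t_k+\eta).$$
Call two points of $U_k$ equivalent if they have the same image under $\alpha$. Lemma 2.1 gives three facts:

- $\alpha(U_k)=Q_k(Y)$;
- $U_k$ contains every point of $X(t_k+\eta)$ that has a descendant at depth $t_k+3\eta$;
- equivalent points have the same ancestor at depth $t_k-\eta$.

By the second fact, ancestry maps $U_{k+1}$ into $U_k$. Since $\alpha$ preserves ancestry, the sets $U_k$ and their equivalence relations determine the class of $Y$.

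A point of $X(t_k+\eta)$ can be missing from $U_k$ only if it has a descendant leaf in the $k$-th window. Over all $k$, there are at most $s$ such points. So there are at most $2^s$ choices for the sets $U_k$.

If a point of $X(t_k-\eta)$ has $d\ge2$ descendants at depth $t_k+\eta$, then the branchings between them have weight at least $d-1\ge d/2$. So, over all $k$, only a fixed set of at most $2s$ points can be equivalent to other points. This leaves at most $(2s)!$ choices for the relations. □

**Lemma 3.2.** *Let $r>0$, let $j\ge0$ be an integer, and put $\delta=2^{-j}r$ and $\rho=\delta/(12S)$. There is a family of at most*
$$L_j=CMn(j+1)\log(2S)$$
*subsets of $\mathcal T_n$ with the following property. If $X,Y\in\mathcal T_n$ have radius at most $2r$ and $d_{\rm GH}(X,Y)\ge10\delta$, then some set $A$ in the family satisfies*
$$d_{\rm GH}(Y,A)\le\rho/4,\qquad d_{\rm GH}(X,A)\ge3\rho/4.$$

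**Proof.** A tree in $\mathcal T_n$ has fewer than $2n$ vertices, counting its center, leaves and branch points. It therefore has one of at most $16^n$ rooted shapes. Group the trees of radius at most $2r$ by their shape and by their vertex depths, rounded down to multiples of $\rho/16$. By Lemma 2.2, each group has diameter at most $\rho/4$. Choosing one tree from each group gives a set $\mathcal N$ with
$$\log|\mathcal N|\le n\log16+2n\log(384\cdot2^jS+1)\le Cn(j+1)\log(2S).$$

Choose one of the partitions of Lemma 3.1 uniformly at random. Select each of its classes independently with probability $1/(M+1)$, and let $A$ be the union of the selected classes.

Let $X',Y'\in\mathcal N$ satisfy $d_{\rm GH}(X',Y')\ge9\delta$. The class of $Y'$ does not meet the open $\rho$-ball about $X'$. Thus the event that $Y'\in A$ and $d_{\rm GH}(X',A)\ge\rho$ has probability at least
$$\frac12\cdot\frac1{M+1}\Big(1-\frac1{M+1}\Big)^M\ge\frac1{12M}.$$
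Take $\lceil24M\log|\mathcal N|\rceil+1$ independent copies of $A$. With positive probability, every such ordered pair is served by one of them. Applying this to the representatives of $X$ and $Y$ proves the lemma. □

### 3.2. Recording all scales in a diagram

**Theorem 3.1.** *For all $n\ge2$ and $K\ge1$,*
$$D(n,K)\le Cn\Big(1+\frac{\log n}{K}\Big).$$
*If $K\ge n\ge3$, then also*
$$D(n,K)\le C\Big(1+\frac{n\log\log K}{\log K}\Big).$$

**Proof.** We show that $D(n,K)\le280\Delta$ for every $S\ge1$, where
$$\Delta=C_1\big(S+Mn\log(2S)/K\big)$$
and $C_1\ge24$ is a sufficiently large absolute constant.

*The filters.* For every $r\in\{2^a:a\in\mathbb Z\}$ and every $j\ge0$, take the family from Lemma 3.2. Put $\tau=\delta/\Delta$, so that $\tau\le\rho/2$. For each set $A$ in the family and each compact metric space $Z$, define
$$\varphi_A(Z)=\min\big\{\tau,\ \max\{0,\ 3\rho/4-d_{\rm GH}(Z,A)\}\big\}.$$
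This is 1-Lipschitz in $Z$, and is zero if $A$ is empty.

Distribute each family evenly among the $K$ filters. Within one filter, give each set a *slot*, an interval of length $3\tau$ inside $[r/2,r]$. For fixed $r$, the total length required is at most
$$\sum_{j\ge0}\frac{3\cdot2^{-j}r}{\Delta}\Big(\frac{L_j}{K}+1\Big)\le\frac r2,$$
by the choice of $C_1$. So all slots of one filter can be given disjoint interiors.

For each filter, define $\psi_Z:[0,\infty)\to[0,\infty)$ to be the identity outside its slots. On the slot $[t,t+3\tau]$ of $A$, interpolate linearly between
$$\psi_Z(t)=t,\quad\psi_Z(t+\tau)=t+\tau,\quad\psi_Z(t+2\tau)=t+\tau-\varphi_A(Z),\quad\psi_Z(t+3\tau)=t+3\tau.$$
Then $\psi_Z$ is 3-Lipschitz and maps each slot into itself. Also $\|\psi_Z-\psi_{Z'}\|_\infty\le d_{\rm GH}(Z,Z')$. Set
$$f_Z(z)=\tfrac17\,\psi_Z\big(\mathcal E_Z(z)-\operatorname{rad}(Z)\big).$$
Along an $\epsilon$-correspondence, the argument of $\psi$ changes by at most $2\epsilon$. The value of $f$ therefore changes by at most $(6\epsilon+\epsilon)/7$, so $f$ is a stable filter.

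*Separation.* Let $X,Y\in\mathcal T_n$ be distinct, with $\operatorname{rad}(X)\le\operatorname{rad}(Y)$. Choose $r=2^a$ with $r\le\operatorname{rad}(Y)<2r$. Since $0<d_{\rm GH}(X,Y)<4r$, some $\delta=2^{-j}r$ with $j\ge0$ satisfies
$$10\delta\le d_{\rm GH}(X,Y)<20\delta.$$
Lemma 3.2 gives a set $A$ with $\varphi_A(Y)=\tau$ and $\varphi_A(X)=0$. Let $f$ be its filter and $[t,t+3\tau]$ its slot.

Take $0\le\kappa<\tau/2$. The sublevel set $\{7f_X\le t+\kappa\}$ is the ball of radius $t+\kappa$ about the center of $X$, so it is connected.

Since $\operatorname{rad}(Y)\ge r$, the tree $Y$ has a point at depth $t+2\tau$. Both this point and the center lie in $\{7f_Y\le t\}$, while the path between them reaches the value $t+\tau$. Hence the map $V(7f_Y)_t\to V(7f_Y)_{t+2\kappa}$ has rank at least 2. It cannot factor through the one-dimensional space $V(7f_X)_{t+\kappa}$, so the two modules are not $\kappa$-interleaved. It follows that
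$$d_{\rm b}(\operatorname{Dgm}(f_X),\operatorname{Dgm}(f_Y))\ge\frac{\tau}{14}\ge\frac{d_{\rm GH}(X,Y)}{280\Delta}.$$

*The choice of $S$.* Taking $S=4n+1$ gives $M=1$, and proves the first bound.

For the second, we may assume that $K$ exceeds a large absolute constant, since otherwise $n$ is bounded and the first bound suffices. Take
$$s_0=\Big\lfloor\frac{\log K}{10\log\log K}\Big\rfloor,\qquad S=\lceil4n/s_0\rceil.$$
Then $s\le s_0$ and $M\le(2s_0)^{3s_0}\le\sqrt K$. Since $n\le K$,
$$\frac{Mn\log(2S)}K\le\frac{n\log(8K)}{\sqrt K}\le\frac{Cn}{\log K}.$$
Together with $S\le1+4n/s_0$, this proves the second bound. □

**Remark 3.1.** The filters above depend on $n$. One filter can serve all $n$ with distortion $O(n\log^3n)$. For each $\nu\ge1$, run the construction with $n=2^\nu$, $K=1$, $S=4n+1$ and $\Delta=C\nu^32^\nu$. The slots for $\nu$ then occupy length at most $r/(4\nu^2)$ in $[r/2,r]$, so they all fit together. The rest of the proof is unchanged.

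Combining Theorem 3.1 with (1), (2) and the triangle inequality gives a two-sided result in the setting of [17].

**Corollary 3.1.** *For each $n\ge2$ there is a stable filter $f$ with the following property. Let $G$ and $H$ be positively weighted graphs with weights at most $w$, in $\epsilon$-correspondence with $X\in\mathcal T_n$ and $Y\in\mathcal T_n$, respectively. Then*
$$\frac{d_{\rm GH}(X,Y)}{Cn\log n}-8\epsilon-4w\ \le\ d_{\rm b}(\operatorname{Dgm}(f_G),\operatorname{Dgm}(f_H))\ \le\ 4d_{\rm GH}(X,Y)+8\epsilon+4w.$$

## 4. Discussion and conclusion

For one stable filter, or polynomially many, the optimal distortion on trees with at most $n$ leaves is $n^{1+o(1)}$. For $K=\lceil\exp(n^a)\rceil$ filters with fixed $0<a<1$, it is $n^{1-a+o(1)}$. Bounded distortion requires $\exp(\Omega(n))$ filters, and $\exp(O(n\log n))$ suffice. Choosing a better function than the eccentricity thus makes inverse stability possible, but no subexponential number of stable filters matches the constant distortion of merge trees.

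These are worst-case statements for the bottleneck distance. The trees in Theorem 2.1 depend on the filters, and we make no claim about trees that typically occur in applications, or about Wasserstein distances between diagrams.

Two gaps remain. For one filter, our bounds are $\Omega(n/\log n)$ and $O(n\log n)$. For $K\ge n$, they differ by at most a factor $O(\log\log K)$, which comes from counting equivalence relations in Lemma 3.1. It would also be useful to know whether an explicit, efficiently computable filter can attain nearly linear distortion.
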